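# The Time Delay of Noise in Randomly Initialised Linear Denoising Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Input noise and weight decay shrink a linear autoencoder in similar ways, but from small weights aligned with the data, only weight decay delays learning. We ask whether noise remains free of delay when the weights are random and each hidden unit has norm of order one. We study gradient flow on the noise-averaged loss at fixed width as the input dimension $D$ grows, for data with distinct leading eigenvalues and total variance $D^{o(1)}$. We derive the limiting learning curves and the joint law of the learning times, without assuming whitened inputs. Unless the two layers start with equal variances, noise has a delay that grows linearly with its variance and inversely with the square of the eigenvalue. Let $q$ be the mean initial squared norm of a unit's decoder weights minus that of its encoder weights. At equal learning rates and equal shrinkage $w^*$, noise is faster than weight decay at leading order exactly when $-(1+w^*)<q<1-w^{*2}$.

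## 1. Introduction

Autoencoders learn features of unlabelled data by passing it through a narrow layer and rebuilding it. Two common ways to regularise them are to corrupt the input, giving a denoising autoencoder (DAE; Vincent et al., 2008), and to penalise the weights, giving a weight decayed autoencoder (WDAE). The two have related effects on the solution (Bishop, 1995), so it is natural to compare how long they take to reach it.

Pretorius, Kroon and Kamper (2018) made this comparison for linear networks. Following Saxe et al. (2014), they aligned each hidden unit with a principal direction and solved the resulting scalar equations. In their solution more noise gives faster convergence. From small weights, noise achieves the shrinkage of weight decay without its delay.

A random hidden unit in high dimension is almost orthogonal to the leading principal directions. Nearly all of its weight lies where there is noise but very little signal. We show that this weight sets the speed of learning. Weight decay removes it from both layers, whereas noise removes it completely only from the smaller layer. What remains in the larger layer amplifies the noise and damps the growth of the signal. Existing matrix solutions do not cover this situation, because they need whitened inputs.

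We set up the model in §2 and give its limiting dynamics in §3. We then determine when noise delays learning, with a bound that also holds at finite size (§4), and find the exact boundary between noise and weight decay (§5). All proofs are in the supplementary material.

## 2. Linear Denoising Autoencoders with Random Weights

Let $\Sigma=\frac1N\sum_i\mathbf x_i\mathbf x_i^T$ be the second moment matrix of data in $\mathbb R^D$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_D\ge0$. Inputs are corrupted by independent noise of mean zero and covariance $\varepsilon I$. The network computes $W=UV^T$, with decoder $U$ and transposed encoder $V$ in $\mathbb R^{D\times H}$. With weight decay $\gamma\ge0$, the expected loss is, up to a constant,

$$
\mathcal L=-\operatorname{tr}(\Sigma W)+\tfrac12\operatorname{tr}\big(W(\Sigma+\varepsilon I)W^T\big)+\tfrac\gamma2\big(\|U\|^2+\|V\|^2\big). \tag{1}
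$$

Matrix norms are Frobenius norms. The DAE has $\gamma=0<\varepsilon$, the WDAE has $\varepsilon=0<\gamma$, and the plain autoencoder (AE) has $\varepsilon=\gamma=0$. Both parameters may also be positive.

We let $D\to\infty$ with $H,\varepsilon,\gamma$ fixed, under two assumptions.

**(A1) Data.** The eigenvalues $\lambda_1,\dots,\lambda_{H+1}$ do not depend on $D$, and $\operatorname{tr}\Sigma\le D^{o(1)}$. The number $n$ of indices $j\le H$ with $\lambda_j>\gamma$ is positive, and $\lambda_1>\dots>\lambda_{n+1}$.

**(A2) Weights.** The entries of $U(0)$ are $\mathcal N(0,a^2/D)$ and those of $V(0)$ are $\mathcal N(0,b^2/D)$, all independent, with $a,b>0$ fixed.

Assumption (A1) allows low rank data and power laws $\lambda_j=j^{-p}$ with $p\ge1$. We call $q=a^2-b^2$ the *imbalance* and write

$$
q_\pm=\max(\pm q,0),\qquad \mu_j=\lambda_j+\varepsilon,\qquad w_j^*=\frac{\lambda_j-\gamma}{\mu_j}.
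$$

## 3. Learning Dynamics from Random Weights

We begin with an outline. The units first relax as though there were no data. Each principal direction then grows from an overlap of order $D^{-1/2}$, at a rate set by the relaxed state, until one hidden direction captures it. The main work is to show that these captures do not disturb each other over a time of order $\log D$.

### 3.1 Gradient flow

By rotation invariance we take $\Sigma$ diagonal. The mapping learned for eigenvalue $\lambda_j$ is then $w_j=W_{jj}$. Let $z_j=(U_j,V_j)\in\mathbb R^{2H}$ collect the $j$th rows of $U$ and $V$. Gradient flow on (1) reads

$$
\dot z_j=M_jz_j,\qquad
M_j=\begin{pmatrix}-K-\gamma I&\lambda_jI\\ \lambda_jI&-\mu_jP-\gamma I\end{pmatrix}, \tag{2}
$$

where $P=U^TU$ and $K=V^T(\Sigma+\varepsilon I)V$. The matrix $Q=U^TU-V^TV$ satisfies $\dot Q=-2\gamma Q$, so noise alone leaves it unchanged.

### 3.2 Idle units and scalar dynamics

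Consider one unit with decoder and encoder weights $x,y$ along a direction of variance $\lambda$. Let its remaining weights have norms $u,v$ and lie in directions of zero variance. With $\mu=\lambda+\varepsilon$, its loss is

$$
\ell_\lambda=-\lambda xy+\tfrac12(x^2+u^2)(\mu y^2+\varepsilon v^2)+\tfrac\gamma2(x^2+y^2+u^2+v^2). \tag{3}
$$

Aligned initialisation is the case $u=v=0$. Random initialisation is close to the opposite case $x=y=0$, which we call *idle*. An idle unit follows

$$
\dot u_\circ=-(\varepsilon v_\circ^2+\gamma)u_\circ,\qquad
\dot v_\circ=-(\varepsilon u_\circ^2+\gamma)v_\circ,\qquad
(u_\circ,v_\circ)(0)=(a,b). \tag{4}
$$

It converges to the *idle point* $p_\circ=(0,0,u_\infty,v_\infty)$. Here $(u_\infty^2,v_\infty^2)$ equals $(0,0)$ if $\gamma>0$, $(q_+,q_-)$ for the DAE, and $(a^2,b^2)$ for the AE.

Along (4), a small signal $(x,y)$ evolves under the matrix

$$
A_\lambda(t)=\begin{pmatrix}-\varepsilon v_\circ(t)^2-\gamma&\lambda\\ \lambda&-\mu u_\circ(t)^2-\gamma\end{pmatrix}.
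$$

The largest eigenvalue of $A_{\lambda_j}(\infty)$ is $\rho_j=\lambda_j-\gamma$ if $\gamma>0$. For $\gamma=0$ it is

$$
\rho_j=\frac{\sqrt{d_j^2+4\lambda_j^2}-d_j}{2},\qquad
d_j=\begin{cases}|q|\varepsilon+q_+\lambda_j&\text{(DAE)},\\ a^2\lambda_j&\text{(AE)}.\end{cases} \tag{5}
$$

### 3.3 Limiting solutions

Set $\kappa_j=1+\lambda_j/(2\varepsilon)$ for the DAE with $q=0$, and $\kappa_j=0$ in every other case.

**Theorem 1.** *Assume (A1) and (A2). There are constants $c_j$, depending only on $(\lambda_j,\varepsilon,\gamma,a,b)$, and independent random variables $\chi_1^2,\dots,\chi_n^2$, determined by the initial weights, with the following properties. The variable $\chi_j^2$ is chi-squared with $H-j+1$ degrees of freedom. Put*

$$
t_j=\frac{\log D+\kappa_j\log\log D-\log\chi_j^2+c_j}{2\rho_j}. \tag{6}
$$

*Then for every fixed $T$, in probability,*

$$
\sup_{0\le t\le T\log D}\Big(\sum_{i,j\le n}\big|W_{ij}(t)-\mathbf 1_{i=j}F_j(t-t_j)\big|+\sum_{j>n}\lambda_j|w_j(t)|\Big)\longrightarrow0 .
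$$

*Except for the DAE with $q<0$, the profile is*

$$
F_j(s)=\frac{w_j^*}{1+e^{-2\rho_js}}. \tag{7}
$$

*In the remaining case, $F_j$ is the product $xy$ along the unstable trajectory of (3) leaving $p_\circ$. It satisfies $F_j(s)\sim w_j^*e^{2\rho_js}$ as $s\to-\infty$ and $F_j(s)\to w_j^*$ as $s\to\infty$.*

We call $t_j$ the *learning time* of direction $j$. It is within $O_P(1)$ of the first time that $w_j$ reaches any fixed proper fraction of $w_j^*$. The width enters only through the degrees of freedom, which count the hidden directions still unused.

## 4. The Effects of Noise

For an aligned unit with imbalance $q>0$, the solution of Pretorius et al. converges at rate $\sqrt{d_j^2+4\lambda_j^2}$. This increases with the noise. The rate (5) is built from the same quantities, but it decreases with the noise.

**Corollary 2.** *Assume (A1) and (A2) with $\gamma=0<\varepsilon$, and let $j\le n$. Then $2t_j/\log D\to1/\rho_j$ in probability, and*

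$$
\frac{|q|\varepsilon}{\lambda_j^2}+\frac{q_+}{\lambda_j}\;\le\;\frac1{\rho_j}\;\le\;\frac{|q|\varepsilon}{\lambda_j^2}+\frac{q_++1}{\lambda_j}. \tag{8}
$$

*If $q\ne0$, then $1/\rho_j$ is strictly increasing in $\varepsilon$. The limit of $t_j^{\rm DAE}/t_j^{\rm AE}$ exceeds one exactly when*

$$
\varepsilon\,|a^2-b^2|>\lambda_j\min(a^2,b^2).
$$

A little noise therefore speeds up an AE, because it clears away part of the idle weight. More noise slows it without bound unless $a=b$. Weak directions suffer most: their learning time scales as $\lambda_j^{-2}$, against $\lambda_j^{-1}$ for the AE.

The zero delay found by Pretorius et al. is recovered in two cases. As $a,b\to0$ we have $\rho_j\to\lambda_j$, which is consistent with their experiments from small weights. When $a=b$ we have $\rho_j=\lambda_j$ at any scale. The only diverging correction is then the $\log\log D$ term of (6), whose coefficient falls as the noise grows.

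### 4.1 A bound at finite size

The rate (5) is a speed limit in every dimension, provided that $Q$ is definite.

**Proposition 3.** *Consider a DAE with any $D$, $H$, $\Sigma$ and initial weights. Suppose that $Q(0)\succeq qI$ for some $q>0$, or $Q(0)\preceq qI$ for some $q<0$, and define $\rho_j$ by (5). Then for all $j$ and $t\ge0$,*

$$
|w_j(t)|\le\tfrac12|z_j(0)|^2e^{2\rho_jt}.
$$

*If $q>0$, then also $\rho_j\le\lambda_jw_j^*/q$ and*

$$
|w_j(t)|\le|z_j(0)|^2\Big(\frac{w_j^*}{q}e^{2\rho_jt}+e^{-(\mu_jq-\rho_j)t}\Big).
$$

This covers fan-in initialisation, where decoder entries have variance $1/H$ and encoder entries have variance $1/D$. Suppose $D,H\to\infty$ with $D/H\to\alpha\ge6$. The least singular value of $U(0)$ tends to $\sqrt\alpha-1$ and the largest of $V(0)$ tends to $1+\alpha^{-1/2}$ (Bai and Yin, 1993). With probability tending to one, the proposition then applies to any positive $q<(\sqrt\alpha-1)^2-(1+\alpha^{-1/2})^2$.

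## 5. Noise Compared with Weight Decay

Following Pretorius et al., we match the two regularisers on a direction $j$ by taking $\gamma=\lambda_j\varepsilon/(\lambda_j+\varepsilon)$ in the WDAE. Both networks then learn the value $w^*=\lambda_j/(\lambda_j+\varepsilon)$.

**Corollary 4.** *Assume (A1) and (A2) for the DAE, and let $j\le n$. Put $\hat q=q_++(1-w^*)q_-$. For the matched WDAE with the same $a,b$, in probability,*

$$
\frac{t_j^{\rm DAE}}{t_j^{\rm WDAE}}\longrightarrow\frac{\hat q+\sqrt{\hat q^2+4w^{*2}}}{2}.
$$

*This limit is less than one exactly when*

$$
-(1+w^*)<q<1-w^{*2}, \tag{9}
$$

*and it exceeds one outside the closure of that interval.*

For $-1\le q\le0$, noise is faster for every learned direction and every noise level. For $q\ge1$ or $q\le-2$, weight decay is always faster. The interval is asymmetric because an idle decoder amplifies both signal and noise, whereas an idle encoder picks up only noise.

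### 5.1 Using both regularisers

For any fixed $\gamma>0$, Theorem 1 gives $\rho_j=\lambda_j-\gamma$ at every noise level. Adding a sufficiently small fixed weight decay to an imbalanced DAE therefore makes it learn *sooner*. If $\gamma\to0$ after $D\to\infty$, the fixed point tends to that of the DAE, while the rate tends to the undelayed value $\lambda_j$. Noise supplies the shrinkage, and weight decay removes the imbalance that noise conserves.

## 6. Related Work

The aligned scalar dynamics are due to Saxe et al. (2014) and, for DAEs and WDAEs, to Pretorius et al. (2018). Conservation of $Q$ is standard (Arora et al., 2018; Du et al., 2018), as is the balancing effect of weight decay in linear autoencoders (Kunin et al., 2019).

Solutions without alignment go back to the Riccati equation of Fukumizu (1998). They were developed by Braun et al. (2022) and extended to $Q\propto I$ by Tarmoun et al. (2021) and Dominé et al. (2025). Martin, Bach and Biroli (2026) take their high-dimensional limit at proportional width. These solutions assume whitened inputs and exactly scalar $Q$. The inputs of our DAE are white only when all the $\lambda_j$ coincide.

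The closest precedent for the delay is the *delayed rich* regime of imbalanced networks, described by Kunin et al. (2024) and Dominé et al. (2025). A rate of the form (5) is implicit in the Riccati solutions: replacing $\Sigma+\varepsilon I$ by $\varepsilon I$ gives $d_j=|q|\varepsilon$. That replacement misses the term $q_+\lambda_j$, which determines the upper boundary in (9). Theorem 1 treats the true covariance, Gaussian weights, a bottleneck and weight decay together, and resolves the learning times to constant order.

Min et al. (2021) prove that sufficient imbalance guarantees fast convergence in networks without a bottleneck. Our results show the opposite effect in narrow networks.

Sequential learning from vanishing weights is studied by Gidel et al. (2019) and Li et al. (2021). Our tracking of the fastest unstable trajectory out of a saddle follows the idea of the latter. Search phases of length $\log D$ are familiar in high-dimensional inference (Ben Arous et al., 2021), and Refinetti and Goldt (2022) describe sequential learning in high-dimensional shallow autoencoders.

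## 7. Conclusion and Future Work

We found the learning curves of narrow linear autoencoders from Gaussian weights in high dimension, with noise, weight decay or both. Noise carries a time delay proportional to the initial imbalance, and (9) says exactly when it still beats weight decay.

Our results concern gradient flow on the expected loss at equal learning rates. They do not cover sampled noise, tuned step sizes or nonlinear activations, and we report no experiments. At proportional width we have only the bound of Proposition 3. There $Q$ can have eigenvalues near zero, and it would be interesting to know how much of the delay the nearly balanced units remove.

## Supplementary material

Throughout, $\delta=D^{-1/2}$ and $L=\log(1/\delta)$. Constants $C$ do not depend on $D$.

We use the following form of Grönwall's inequality. Suppose $\dot X=-\nabla f(X)+e$ and $\dot Y=-\nabla f(Y)+\bar e$, and that $\nabla^2f\succeq-\alpha(t)I$ on the segment from $X(t)$ to $Y(t)$. Differentiating $|X-Y|^2$ gives

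$$
|X-Y|(t)\le e^{\int_{t'}^t\alpha}\,|X-Y|(t')+\int_{t'}^te^{\int_s^t\alpha}\,|e-\bar e|(s)\,ds. \tag{10}
$$

Similarly, the propagator of a symmetric linear system is bounded by the exponential of the integral of its largest eigenvalue.

### A. The linearised unit

**The idle flow.** The solutions of (4) are positive and non-increasing. They decay exponentially if $\gamma>0$ and are constant for the AE. For the DAE, $u_\circ^2-v_\circ^2=q$. If $q\neq0$, the smaller of the two decays at rate at least $\varepsilon|q|$. If $q=0$, then $u_\circ^2=v_\circ^2=a^2/(1+2\varepsilon a^2t)$. This gives the limits in §3.2, and hence (5).

**Ordering of the rates.** The rate $\rho$ is strictly increasing in $\lambda$ and is positive exactly when $\lambda>\gamma$. This is clear for $\gamma>0$. For $\gamma=0<\lambda$, write (5) as $\rho^2/\lambda^2+\rho d/\lambda^2=1$. The left side strictly increases with $\rho$ and strictly decreases with $\lambda$.

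**Asymptotic solutions.** We use this case of Levinson's theorem (Coddington and Levinson, 1955, Chapter 3, Theorem 8.1). Suppose a matrix $A(t)$ has integrable derivative and its limit has distinct real eigenvalues. Then for each eigenvector $\nu$ of the limit, $\dot\varphi=A\varphi$ has a solution $(\nu+o(1))\exp\int_0^tr$, where $r(t)$ is the corresponding eigenvalue of $A(t)$.

Fix $\lambda>\gamma$. The theorem applies to $A_\lambda$, whose entries are bounded and monotone. Let $r_+>r_-$ be its eigenvalues and $\varphi_\pm$ the two solutions. The trace is non-positive, so $r_-\le0$ and $\varphi_-$ is bounded.

Normalise the top eigenvector $\nu$ of $A_\lambda(\infty)$ to have positive entries with $\nu_1\nu_2=w^*$, and put $\psi(t)=\exp\int_0^tr_+$. There is a nonzero $l_\lambda\in\mathbb R^2$ such that the solution with initial value $\zeta$ is

$$
\Phi(t)\zeta=(l_\lambda\cdot\zeta)\,\psi(t)\,(\nu+o(1))+O(|\zeta|). \tag{11}
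$$

Except for the DAE with $q=0$, the difference $r_+-\rho$ is integrable. In that case,

$$
r_+=\lambda-\tfrac12(\lambda+2\varepsilon)u_\circ^2+O(u_\circ^4)=\lambda-\frac{\kappa}{2t}+O(t^{-2}).
$$

So in every case, for some $C_\lambda>0$,

$$
\psi(t)\sim C_\lambda\,t^{-\kappa/2}e^{\rho t}. \tag{12}
$$

### B. Learning dynamics for a single unit

**Critical points.** At a critical point of (3) with $\ell_\lambda<0$ we have $xy>0$. The equations for $u$ and $v$ give $u=0$ and $\varepsilon v=\gamma v=0$. The other two become $\lambda y=(\mu y^2+\gamma)x$ and $\lambda x=(\mu x^2+\gamma)y$. They imply $\gamma x^2=\gamma y^2$ and

$$
xy=w^*,\qquad(\mu y^2+\gamma)(\mu x^2+\gamma)=\lambda^2,\qquad \ell_\lambda=-\frac{(\lambda-\gamma)^2}{2\mu}. \tag{13}
$$

Since $\ell_\lambda\ge-\lambda xy+\frac\mu2(xy)^2+\gamma|xy|$ everywhere, these points are exactly the global minimisers.

**Lemma 5.** *Fix $\lambda>\gamma$. Run gradient flow on (3) from $(x,y)=\delta\zeta$ and $(u,v)=(a,b)$, where $|\zeta|$ is bounded and $l_\lambda\cdot\zeta$ is bounded below by a positive constant. Put $m(t)=\delta(l_\lambda\cdot\zeta)\psi(t)$, and let $t_*$ satisfy $m(t_*)\to1$ as $\delta\to0$.*

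1. *There are $m_0,C>0$ such that, until $m$ reaches $m_0$, we have $|(x,y)|\le Cm$ and $|(u,v)-(u_\circ,v_\circ)|\le Cm^2$.*
2. *For every $\eta>0$ there is $s>0$ such that, for small $\delta$, the unit is within $\eta$ of $p_\circ$ on $[s,t_*-s]$ and within $\eta$ of the set of minimisers on $[t_*+s,\infty)$.*
3. *We have $\sup_{t\ge0}|x(t)y(t)-F(t-t_*)|\to0$, with $F$ as in Theorem 1.*

*Proof.* The trajectory is bounded uniformly in $\delta$. For $\gamma>0$ the loss is coercive. For $\gamma=0$ the loss bounds $xy$, the variables $u,v$ are non-increasing, and $x^2+u^2-y^2-v^2$ is conserved.

*Part 1.* The pair $(u,v)$ follows gradient flow on the idle loss $\frac\varepsilon2u^2v^2+\frac\gamma2(u^2+v^2)$, with forcing $O(x^2+y^2)$. This loss has a global minimum at $(u_\infty,v_\infty)$, so its Hessian is at least $-\rho I$ nearby. The idle solution enters that neighbourhood after a bounded time. Also, since $r_+\to\rho$,

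$$
m(s)\le Ce^{-3\rho(t-s)/4}\,m(t)\qquad(s\le t).
$$

By (11), $|\delta\Phi\zeta|\le C_0m$ for some $C_0$. Suppose that up to time $t$ we have $|(x,y)|\le2C_0m$, and that $(u,v)$ is within a small fixed distance of the idle solution. Then (10) gives

$$
|(u,v)-(u_\circ,v_\circ)|(t)\le C\int_0^te^{\rho(t-s)}m(s)^2\,ds\le Cm(t)^2 .
$$

So $(x,y)$ solves a linear system with matrix $A_\lambda+O(m^2)$. The propagator of $A_\lambda$ from $s$ to $t$ is bounded by $m(t)/m(s)$, and variation of constants gives $|(x,y)-\delta\Phi\zeta|\le Cm^3$. For small $m_0$ these bounds strictly improve both suppositions. Part 1 follows by continuity.

*Part 2.* By (12), $m(t_*+s)\to e^{\rho s}$. The estimates above show that any subsequential limit $\Gamma(s)$ of the state at time $t_*+s$ is a solution defined on $\mathbb R$ with

$$
\Gamma(s)=p_\circ+e^{\rho s}(\nu,0,0)+O(e^{2\rho s})\qquad(s\to-\infty). \tag{14}
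$$

There is only one such solution. Indeed $\nabla^2\ell_\lambda\succeq-\frac32\rho I$ near $p_\circ$. By (10), two solutions satisfying (14) differ at a sufficiently negative time $s$ by at most $Ce^{3\rho(s-s')/2}e^{2\rho s'}$ for every $s'<s$. This tends to zero as $s'\to-\infty$. The shifted trajectories therefore converge to $\Gamma$ locally uniformly.

Since $\ell_\lambda(p_\circ)=0$ and $\Gamma$ is not constant, the loss along $\Gamma$ is negative. The limit points of a bounded gradient trajectory are critical, so by (13) this loss tends to its minimum. The actual trajectory is bounded and its loss is non-increasing. It therefore stays near the minimisers after time $t_*+s$ when $s$ is large. Together with part 1, this proves part 2.

*Part 3.* Let $F=xy$ along $\Gamma$. Part 1, part 2 and local uniform convergence give the uniform limit. Equations (13) and (14) give the behaviour of $F$ at $\pm\infty$.

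Now exclude the DAE with $q<0$. Along $\Gamma$ we then have $v\equiv v_\infty$ and $\varepsilon v=0$. We also have $x^2+u^2=u_\infty^2+y^2$. For $\gamma=0$ this is the conservation law. For $\gamma>0$, the quantity $x^2+u^2-y^2-v^2$ is a bounded multiple of $e^{-2\gamma s}$ on $\mathbb R$, so it vanishes. Hence

$$
\frac{d}{ds}\binom xy=\big(A_\lambda(\infty)-\mu y^2I\big)\binom xy .
$$

The direction of $(x,y)$ thus evolves as under $A_\lambda(\infty)$. It tends to the direction of $\nu$ in backward time, so it is constant. Then $\dot y=\rho y-\mu y^3$ and $F\propto y^2$, which gives (7). ∎

### C. Decoupling the hidden units

#### C.1 A reference solution

For $j\le n$, write $l_{\lambda_j}=(l_{j1},l_{j2})$ and define

$$
\xi_j=\delta^{-1}\big(l_{j1}U_j(0)+l_{j2}V_j(0)\big)\in\mathbb R^H .
$$

These are independent $\mathcal N(0,\sigma_j^2I)$ vectors, with $\sigma_j^2=a^2l_{j1}^2+b^2l_{j2}^2>0$. Apply Gram–Schmidt to them and complete the result to an orthonormal basis $h_1,\dots,h_H$. Then

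$$
\xi_j\cdot h_i=0\quad(i>j),\qquad \xi_j\cdot h_j=\sigma_j\chi_j . \tag{15}
$$

Given $\xi_1,\dots,\xi_{j-1}$, the variable $\chi_j$ is the length of a standard Gaussian vector in dimension $H-j+1$. So the $\chi_j^2$ are independent with the stated laws. This is Bartlett's decomposition. The flow commutes with orthogonal changes of hidden coordinates, so we use the $h_i$ as coordinates.

For a constant $B$, consider the event on which:

- $|z_j(0)|\le B\delta$ and $\chi_j\ge1/B$ for $j\le n$;
- $\sum_j\lambda_j|z_j(0)|^2\le B\delta^2\operatorname{tr}\Sigma$;
- the blocks formed by rows $j>n$ of $U(0)$ and $V(0)$ have Gram matrices within $B\delta$ of $a^2I$ and $b^2I$.

By Markov's inequality and the laws of the $\chi_j$, its probability is arbitrarily close to one for large $B$, uniformly in large $D$. We fix $B$ and argue deterministically on this event.

Let $f_1,\dots,f_H$ and $g_1,\dots,g_H$ be the orthonormal columns of the polar factors of the two blocks, viewed as vectors in $\operatorname{span}(e_{n+1},\dots,e_D)$.

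For $i\le n$, let $(x_i,y_i,u_i,v_i)$ follow gradient flow on $\ell_{\lambda_i}$ from $(U_{ii}(0),V_{ii}(0),a,b)$. For $i>n$, let it be the idle solution. Lemma 5 applies to unit $i\le n$ with $m_i=\delta\sigma_i\chi_i\psi_i$. By (12), the time $t_i$ in (6) satisfies $m_i(t_i)\to1$ if we set

$$
c_i=-2\log(\sigma_iC_{\lambda_i})-\kappa_i\log(2\rho_i).
$$

Define $\bar Z=(\bar U,\bar V)$ by giving $\bar U$ the columns $x_ie_i+u_if_i$ and $\bar V$ the columns $y_ie_i+v_ig_i$. Let $\Sigma_k$ keep only the first $k$ eigenvalues of $\Sigma$, and let $\mathcal L_k$ be the corresponding loss (1). The matrices

$$
\bar P=\bar U^T\bar U=\operatorname{diag}(x_i^2+u_i^2),\qquad
\bar K=\bar V^T(\Sigma_n+\varepsilon I)\bar V=\operatorname{diag}(\mu_iy_i^2+\varepsilon v_i^2)
$$

are diagonal. Substitution in (2) shows that $\bar Z$ is an exact gradient flow trajectory of $\mathcal L_n$. With $Z=(U,V)$ and $\Delta=Z-\bar Z$, we have $\|\Delta(0)\|\le C\delta$.

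**Lemma 6.** *For every $T$ there is $c>0$ such that $\|\Delta(t)\|\le\delta^c$ on $[0,T\log D]$ for large $D$.*

A direct Grönwall estimate loses a large power of $D$ over this interval. We avoid that loss by comparing, between consecutive learning times, with a truncated loss for which the current plateau is a global minimum.

#### C.2 Curvature on the plateaus

For $0\le k\le n$, a *$k$-plateau* is a point of the same form as $\bar Z$ whose units $i\le k$ minimise $\ell_{\lambda_i}$ and whose other units equal $p_\circ$. Let $\bar M_j$ be the matrix (2) formed from $\bar P$ and $\bar K$. It splits into one $2\times2$ block for each hidden unit. Three facts hold at a $k$-plateau.

**(P1)** *$\nabla^2\mathcal L_k\succeq0$.*

For all weights,

$$
\mathcal L_k\ge\sum_{j\le k}\Big(-\lambda_jw_j+\frac{\mu_j}2w_j^2+\gamma|w_j|\Big)\ge-\sum_{j\le k}\frac{(\lambda_j-\gamma)^2}{2\mu_j}.
$$

A $k$-plateau attains this bound, by (13) and $\ell_\lambda(p_\circ)=0$.

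**(P2)** *For $j>k$, the blocks of $\bar M_j$ equal $A_{\lambda_j}(\infty)$ for units $i>k$ and are negative semidefinite for units $i\le k$.*

The first claim is immediate. For $i\le k$ the diagonal entries are non-positive. By (13), the determinant is

$$
(\mu_iy_i^2+\gamma)(\mu_jx_i^2+\gamma)-\lambda_j^2\ \ge\ \frac{\mu_j}{\mu_i}\lambda_i^2-\lambda_j^2\ \ge\ \lambda_j(\lambda_i-\lambda_j)\ \ge\ 0 .
$$

**(P3)** *If $k<n$, then $\nabla^2\mathcal L_{k+1}\succeq-\rho_{k+1}I$.*

The loss is even in $z_{k+1}$, which vanishes at the plateau. So the Hessian splits into a block for this row and a block for the rest. The first is $-\bar M_{k+1}$, which is bounded below by (P2). The second is positive semidefinite by (P1), because $\mathcal L_{k+1}=\mathcal L_k$ when $z_{k+1}=0$.

#### C.3 Preliminary estimates

Write $X\lesssim Y$ for $X\le\delta^{-o(1)}Y$. This notation absorbs integration over times of order $L$. Put $\tau_k=1/\rho_k$ for $1\le k\le n$, so that $t_k=(\tau_k+o(1))L$. Set $t_0=\tau_0=0$ and $t_{n+1}=\tau_{n+1}=\infty$. We may assume $2T>\tau_n$.

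We work up to the first time at which $\|\Delta\|=1/L$. The estimates below bound $\|\Delta\|$ by a positive power of $\delta$ until then, so that time is never reached.

The derivatives of $\mathcal L$ and $\mathcal L_k$ up to order three are bounded on bounded sets, uniformly in $D$. By Lemma 5, for each $\eta>0$ the reference is within $\eta$ of a $k$-plateau on $(t_k,t_{k+1})$, except for a set of times of bounded length. So (P1)–(P3) hold up to an error $C\eta$ in the $1/L$-neighbourhood of $\bar Z(t)$, outside such a set. Since $\eta$ is arbitrary, these errors and the exceptional times cost only a factor $\delta^{-o(1)}$ in any growth estimate.

Define the tail size

$$
E_k=\Big(\sum_{j>k}\lambda_j|z_j|^2\Big)^{1/2},
$$

and define $\bar E_k$ likewise from $\bar Z$. Since the $u_i,v_i$ are non-increasing, $\bar E_n(t)\le\bar E_n(0)\lesssim\delta$. Hence, uniformly in $j$,

$$
\|M_j-\bar M_j\|\lesssim\|\Delta\|+\delta. \tag{16}
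$$

Write $\rho^+=\max(\rho,0)$. By (2), (16) and (P2), uniformly in $j>k$,

$$
|z_j(t)|\lesssim|z_j(0)|\,e^{\rho_{k+1}^+t}\qquad(t\le t_{k+1}). \tag{17}
$$

For $k=n$ we may replace $t$ in the exponent by $\min(t,t_n)$. Indeed, after $t_n$ either no idle unit remains or $\rho_{n+1}\le0$.

Let $\beta=\min_{1\le k\le n}(1-\rho_{k+1}^+/\rho_k)\in(0,1]$. By (17) and part 1 of Lemma 5, for all sufficiently small $\theta>0$ and $1\le k\le n$,

$$
E_k+\bar E_k\lesssim\delta^{\beta/2}\quad\text{on }[0,(\tau_k+\theta)L]. \tag{18}
$$

For $k=n$ this holds on all of $[0,T\log D]$.

Finally, differentiating $\mathcal L-\mathcal L_k=\sum_{j>k}\lambda_j\big(-U_j\cdot V_j+\frac12V_j^TPV_j\big)$ gives

$$
\|\nabla(\mathcal L-\mathcal L_k)(Z)\|\le CE_k,\qquad
\|\nabla(\mathcal L_n-\mathcal L_k)(\bar Z)\|\le C\bar E_k. \tag{19}
$$

#### C.4 Proof of Lemma 6

We prove by induction on $k\le n$ that

$$
\|\Delta\|\lesssim\delta^{\omega_k}\quad\text{on }[0,(\tau_k+\theta_k)L]
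$$

for some $\omega_k>0$ and some $\theta_k$ with $\tau_k+\theta_k<\tau_{k+1}$, where $\theta_k>0$ if $k\ge1$. For $k=0$, take $\theta_0=0$ and $\omega_0=1$.

Assume the claim for some $k<n$, and write $\rho=\rho_{k+1}$ and $z=z_{k+1}$. Choose $\theta>0$ small enough that (18) holds and that, with $\omega=\rho\theta$,

$$
2\omega\le\min(\omega_k,\beta/2),\qquad \tau_k+\theta_k<\tau_{k+1}-\theta,\qquad \tau_{k+1}+\theta<\min(\tau_{k+2},2T).
$$

Put $t^\pm=(\tau_{k+1}\pm\theta)L$. By (17) and Lemma 5, row $k+1$ of both $Z$ and $\bar Z$ is $\lesssim\delta e^{\rho t}\le\delta^\omega$ on $[0,t^-]$.

**Step 1: the other rows before the jump.** Let $Z^\flat$ and $\bar Z^\flat$ be $Z$ and $\bar Z$ with row $k+1$ set to zero. The gradient of $\mathcal L_{k+1}$ with respect to the other rows is even in $z$. Together with (18) and (19), this shows that both $Z^\flat$ and $\bar Z^\flat$ follow gradient flow on $\mathcal L_k$ with forcing $\lesssim\delta^{2\omega}+\delta^{\beta/2}$.

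Apply (10) from time $(\tau_k+\theta_k)L$, using (P1) and the induction hypothesis. On $[0,t^-]$ we obtain

$$
\|Z^\flat-\bar Z^\flat\|\lesssim\delta^{2\omega},\qquad\text{and hence}\qquad\|\Delta\|\lesssim\delta^\omega .
$$

**Step 2: the growing row.** Let $\hat z$ solve $\dot{\hat z}=\bar M_{k+1}\hat z$ with $\hat z(0)=z(0)$. By (P2), the propagators of $M_{k+1}$ and $\bar M_{k+1}$ from $s$ to $t\le t^-$ are $\lesssim e^{\rho(t-s)}$. Variation of constants, (16) and Step 1 give

$$
|z-\hat z|\lesssim\delta^\omega\cdot\delta e^{\rho t}\le\delta^{2\omega}.
$$

The equation for $\hat z$ splits over the hidden units $i$.

- For $i=k+1$, the component is exactly $(x_{k+1},y_{k+1})$, since it has the same linear equation and initial value. This is the only nonzero component of row $k+1$ of $\bar Z$.
- For $i\le k$, growth stops at time $t_i$ by (P2). The component is $\lesssim\delta e^{\rho t_k}\lesssim\delta^\beta$.
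- For $i>k+1$, the block differs from $A_{\lambda_{k+1}}(t)$ by $O(m_i^2)\lesssim\delta^{2\omega}$ if $i\le n$, by Lemma 5, and equals it if $i>n$. By (15), the initial value is orthogonal to $l_{\lambda_{k+1}}$. By (11), its evolution under $A_{\lambda_{k+1}}$ therefore stays $O(\delta)$. Variation of constants bounds the component by $\lesssim\delta+\delta^{3\omega}$.

Combining these with Step 1 gives $\|\Delta(t^-)\|\lesssim\delta^{2\omega}$.

**Step 3: the jump.** On $[t^-,t^+]$, both $Z$ and $\bar Z$ follow gradient flow on $\mathcal L_{k+1}$ with forcing $\lesssim\delta^{\beta/2}\le\delta^{2\omega}$. Apply (10), using (P3) before $t_{k+1}$ and (P1) for a $(k+1)$-plateau after it. The total amplification is $\lesssim e^{\rho\theta L}=\delta^{-\omega}$. Thus $\|\Delta\|\lesssim\delta^\omega$ up to $t^+$. This completes the induction, with $\omega_{k+1}=\omega$ and $\theta_{k+1}=\theta$.

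**After the last jump.** Both trajectories follow gradient flow on $\mathcal L_n$ with forcing $\lesssim\delta^{\beta/2}$. By (10) and (P1), the bound $\|\Delta\|\lesssim\delta^{\omega_n}$ persists up to time $T\log D$. Take $c=\omega_n/2$. ∎

### D. Proof of Theorem 1

For $i,j\le n$ we have $(\bar U\bar V^T)_{ij}=\mathbf 1_{i=j}\,x_jy_j$. On the event of C.1, Lemma 6 and part 3 of Lemma 5 show that the first sum in the theorem tends to zero uniformly. The second sum is at most $E_n^2/2$, which tends to zero by (18). Letting $B\to\infty$ gives convergence in probability. The joint law of the $\chi_j^2$ was found in C.1. ∎

### E. Comparison of learning times

*Proof of Corollary 2.* The limit follows from (6). Equation (5) is equivalent to $1/\rho_j=(\rho_j+d_j)/\lambda_j^2$ with $0<\rho_j\le\lambda_j$, which gives (8).

The rate is strictly decreasing in $d_j$. This gives the monotonicity in $\varepsilon$. It also shows that the DAE is slower than the AE exactly when $|q|\varepsilon+q_+\lambda_j>a^2\lambda_j$. Finally, $a^2-q_+=\min(a^2,b^2)$. ∎

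*Proof of Corollary 4.* The matched $\gamma$ is below $\lambda_j$, so Theorem 1 applies to direction $j$ of the WDAE. Its rate is $\lambda_j-\gamma=\lambda_jw^*$.

For the DAE, substituting $\varepsilon=\lambda_j(1-w^*)/w^*$ gives $d_j=\lambda_j\hat q/w^*$. By (6), the ratio of learning times tends to $R=\lambda_jw^*/\rho_j$. The equation $\rho_j(\rho_j+d_j)=\lambda_j^2$ becomes

$$
R^2-\hat qR-w^{*2}=0,
$$

whose positive root is the stated limit. The sign of $R-1$ is that of $\hat q-(1-w^{*2})$. Treating $q\ge0$ and $q<0$ separately gives (9). ∎

### F. Proof of Proposition 3

Since $Q$ is conserved, $P\succeq q_+I$ and $K\succeq\varepsilon V^TV\succeq\varepsilon q_-I$ at all times. Hence

$$
M_j\preceq\begin{pmatrix}-\varepsilon q_-I&\lambda_jI\\ \lambda_jI&-\mu_jq_+I\end{pmatrix}\preceq\rho_jI .
$$

So $|z_j(t)|\le e^{\rho_jt}|z_j(0)|$. The first bound follows from $|w_j|\le|z_j|^2/2$.

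If $q>0$, then $\rho_j\le\lambda_j^2/d_j=\lambda_jw_j^*/q$. From $\dot V_j=\lambda_jU_j-\mu_jPV_j$ we get

$$
|V_j(t)|\le e^{-\mu_jqt}|V_j(0)|+\lambda_j\int_0^te^{-\mu_jq(t-s)}|U_j(s)|\,ds
\le|z_j(0)|\Big(e^{-\mu_jqt}+\frac{w_j^*}{q}e^{\rho_jt}\Big).
$$

Multiplying by $|U_j(t)|\le e^{\rho_jt}|z_j(0)|$ gives the second bound. ∎
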